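# On Limits of the Delay and Extrapolate Method: A Sharp Square-Root Law for White Inputs with Amplitude Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—The delay and extrapolate method estimates the misalignment of an adaptive filter from added taps whose true values are zero. Wu, Jalali and Nuzman justified it for the least mean squares (LMS) algorithm in steady state, with independent input vectors from a memoryless or a Gaussian source. We study sources that are neither. Let $\rho$ and $\hat\rho$ be the expected misalignment and its expected estimate, each divided by their common small-step value. For independent input vectors from a white source whose dependence lies in its amplitudes, and a delay no longer than the filter, we prove that $\hat\rho\ge\sqrt\rho$ at every stable learning rate. Bounded on-off sources attain this bound asymptotically whenever the delay is a vanishing fraction of the filter length. The method then reports half of the excess in decibels. For a fixed delay, no other function of the current delay taps can repair this loss. For general bounded stationary sources and a vanishing delay fraction, we construct examples in which the method reports none of the excess. These last examples also hold on a tapped delay line.**

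## I. Introduction

Adaptive filters, and echo cancellers in particular, need to know how far their coefficients are from the true ones in order to choose a learning rate. The delay and extrapolate method [2] estimates this distance by adding $L_1$ non-causal taps to a filter with $L_2$ taps. The true values of the added taps are zero, so their error is observable. It is rescaled to the other taps on the premise that all taps carry the same error on average.

Wu, Jalali and Nuzman [1] established this premise for LMS in steady state, in the block model of independent input vectors. It is exact for memoryless sources and approximately true for stationary Gaussian sources. Speech belongs to neither class. Even after whitening, it consists of loud and quiet stretches. The goal of this paper is to find how much of the guarantee survives for non-Gaussian sources with memory.

For small learning rate $\mu$ and noise variance $\sigma_z^2$, the misalignment is close to $\Delta_0=\mu\sigma_z^2L_2/2$. Write the expected misalignment as $\rho\Delta_0$ and the expected estimate as $\hat\rho\Delta_0$. In the block model, as $L_1/L_2\to0$, the worst case is as follows.

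| Source | Smallest $\hat\rho$ for a given $\rho$ | Reference |
|---|---|---|
| Memoryless or Gaussian | $\rho$ | [1] and Section II |
| White with amplitude memory, condition (4) | $\sqrt\rho$ | Theorems 1 and 2 |
| Stationary and bounded, condition (2) | $1$ | Lemma 1 and Theorem 4 |

The square-root bound holds without error terms for all $L_1\le L_2$. Theorem 3 shows that the loss is not caused by the extrapolation formula. Two white sources of equal power can produce asymptotically indistinguishable delay taps, while their values of $\rho$ tend to $r$ and $r^2$, for any $r>1$.

Covariance equations for LMS with non-Gaussian inputs are well known [3]–[5]. Jain et al. [5] bound the steady-state covariance by a multiple of the identity, and our Lemma 1 is a pathwise version of that bound. To our knowledge, earlier work does not determine how the end taps compare with the others for these sources.

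The closest mathematical precedent is the "$\sqrt\epsilon$ law" of radiative transfer [6], whose probabilistic form is Sparre Andersen's theorem [7]. For a symmetric convolution equation on a continuous half-line, it says that the boundary value of the solution is the square root of the bulk value. This law accounts for the limit in Theorem 2. Theorem 1 requires a finite inequality, valid for averages over any number of end taps and for every stable nonnegative kernel. We have not seen this inequality (Lemma 2(a)) elsewhere. Its proof uses the Levinson recursion [8] and the expansion of inverse Toeplitz matrices that was applied to absorbed random walks in [9], [10].

Section II sets up the model. Section III gives the square-root law and its sharpness. Section IV treats arbitrary estimators and arbitrary stationary sources. Section V gives two explicit examples, and Section VI concludes. The appendices contain the proofs.

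## II. Background

### A. System model and the LMS algorithm

Throughout, $1\le L_1\le L_2$ and $L=L_1+L_2$. Taps are numbered $0,\dots,L-1$, and the first $L_1$ are the delay taps. The source $(x_t)$ is strictly stationary, with mean zero and variance $\sigma_x^2>0$. As in [1], there are two input models:

- *sequence model:* $\mathbf x_t=[x_{t+L_1},\dots,x_{t-L_2+1}]^T$;
- *block model:* the $\mathbf x_t$ are independent copies of this window.

Let $\mathbf R=\mathrm E[\mathbf x_t\mathbf x_t^T]$. The noise $z_t$ is i.i.d. $\mathcal N(0,\sigma_z^2)$, with $\sigma_z>0$, and is independent of the input. The LMS error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ obeys

$$\mathbf e_{t+1}=\mathbf A_t\mathbf e_t+\mu\mathbf x_tz_t,\qquad \mathbf A_t=I-\mu\mathbf x_t\mathbf x_t^T. \tag{1}$$

### B. Delay-and-extrapolate estimator

Split $\mathbf e_t$ into the observable part $\mathbf e_{t,1}=\mathbf w_{t,1}\in\mathbb R^{L_1}$ and the unknown part $\mathbf e_{t,2}\in\mathbb R^{L_2}$. In steady state, the misalignment and its estimate are

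$$\Delta=\|\mathbf e_{t,2}\|^2,\qquad \hat\Delta=\frac{L_2}{L_1}\|\mathbf w_{t,1}\|^2.$$

Define the normalized error profile $\mathbf u$ by

$$u_i=\frac{2}{\mu\sigma_z^2}\lim_{t\to\infty}\mathrm E[(\mathbf e_t)_i^2].$$

The reported excess and the true excess are

$$\hat\rho=\frac{\mathrm E\hat\Delta}{\Delta_0}=\frac1{L_1}\sum_{i<L_1}u_i,\qquad \rho=\frac{\mathrm E\Delta}{\Delta_0}=\frac1{L_2}\sum_{i\ge L_1}u_i.$$

The examples in Theorems 2–4 satisfy the *peak condition*

$$\mu\|\mathbf x_t\|^2\le\beta<2\quad\text{almost surely}, \tag{2}$$

under which $\|\mathbf A_t\|\le1$ for every update. We write $v=2/(2-\beta)$.

**Lemma 1.** *In either model, assume (2), and assume that $\mathbf A_{t-1}\cdots\mathbf A_{t-k}\to0$ almost surely as $k\to\infty$. The latter holds in the block model if $\mathbf R\succ0$. Given the inputs, the steady-state error is $\mathcal N(0,\frac12\mu\sigma_z^2\mathbf V_t)$, where*

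$$\mathbf V_{t+1}=\mathbf A_t\mathbf V_t\mathbf A_t+2\mu\mathbf x_t\mathbf x_t^T,\qquad I\preceq\mathbf V_t\preceq vI. \tag{3}$$

*If $\mu\|\mathbf x_t\|^2=\beta$ always, then $\mathbf V_t=vI$.*

The proof is in Appendix A. In particular, $\rho$ and $\hat\rho$ both lie in $[1,v]$.

For comparison, consider Gaussian sources in the stable range of [1, Theorem 2]. There $\mathbf u$ is proportional to the diagonal of $(I-\mu\mathbf R)^{-1}$, and the stability condition forces $\mu\lambda_{\max}(\mathbf R)<2/3$ and $\mu L\sigma_x^2<2$. Hence

$$I+\mu\mathbf R\preceq(I-\mu\mathbf R)^{-1}\preceq I+3\mu\mathbf R,$$

which gives $|\hat\rho/\rho-1|\le4/L$. Gaussian memory is thus harmless for long filters throughout that range.

## III. Mean squared error analysis for white sources

Let $\mathcal W$ be the class of sources with finite fourth moment such that

$$\mathrm E[x_kx_l]=0\quad\text{and}\quad \mathrm E[x_i^2x_kx_l]=0\qquad\text{for all }i\text{ and all }k\ne l. \tag{4}$$

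This class contains the memoryless sources of [1, Theorem 1]. Subject to the moment condition, it also contains every zero-mean i.i.d. sequence multiplied by an independent stationary envelope, and every source whose law is unchanged by flipping the signs of individual samples. Define

$$K_d=\frac{\mu}{2\sigma_x^2}\mathrm E[x_0^2x_d^2],\qquad \mathbf K=(K_{i-j})_{0\le i,j<L}.$$

**Theorem 1.** *Consider the block model with a source in $\mathcal W$. Then $\mathrm E\|\mathbf e_t\|^2$ stays bounded if and only if $\lambda_{\max}(\mathbf K)<1$. In that case $\mathbf u=(I-\mathbf K)^{-1}\mathbf 1$, and for all $L_1\le L_2$,*

$$\hat\rho\ge\sqrt\rho,\qquad\text{that is,}\qquad \mathrm E\Delta\le\frac{(\mathrm E\hat\Delta)^2}{\Delta_0}. \tag{5}$$

*If also $K_0\ge K_1\ge\dots\ge K_{L-1}$, then*

$$\hat\rho\le\rho\le\hat\rho^{\,2}. \tag{6}$$

When the amplitude memory is much longer than the delay and much shorter than the filter, the bias depends on a single statistic of the source. This statistic is the long-run variance of the instantaneous power.

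**Corollary 1.** *In the stable case of Theorem 1, assume that*

$$K'_d:=\frac{\mu}{2\sigma_x^2}\operatorname{cov}(x_0^2,x_d^2)\ge0\quad\text{for all }d.$$

*Put $q=\sum_{d\in\mathbb Z}K'_d$, $\eta=L_1\max_dK'_d$ and $\tau=\sum_dK'_d\min(|d|/L,1)$. If $q+2\tau<1$, then*

$$\sqrt{1-q}\;\le\;\frac{\mathrm E\hat\Delta}{\mathrm E\Delta}\;\le\;\sqrt{1-q}\;\frac{e^{\eta/(1-q)}}{1-2\tau/(1-q)}. \tag{7}$$

Both results are proved in Appendix B. For a fixed source with nonnegative summable power covariances, stability forces $q=O(1/L)$. So (7) also extends the positive result of [1]: with a fixed delay, the bias vanishes as the filter grows. A substantial bias arises when a single burst carries energy comparable to $1/\mu$, as in the next example.

The *on-off source* has burst length $B\le L$, period $P\ge L+B$ and amplitude $a$. Each period consists of $B$ independent equiprobable values $\pm a$, followed by $P-B$ zeros. The phase is uniform. This source is stationary and ergodic, belongs to $\mathcal W$, and satisfies (2) with $\beta=\mu a^2B$ whenever this number is below 2.

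**Theorem 2.** *Fix $\beta\in(0,2)$. In the block model, the on-off source with $\mu a^2B=\beta$ has*

$$\hat\rho\le\sqrt v\,e^{vL_1/B},\qquad v\left(1-\frac{2vB}{L}\right)\le\rho\le v. \tag{8}$$

*Hence $\hat\rho\to\sqrt v$ and $\rho\to v$ when $L_1/B\to0$ and $B/L\to0$.*

*If in addition $L_1$ is fixed, then $\Delta/\Delta_0\to v$ in probability, and the law of $\sqrt{2/(\mu\sigma_z^2)}\,\mathbf w_{t,1}$ converges to $\mathcal N(0,\sqrt v\,I)$ in total variation. Consequently,*

$$\frac{\hat\Delta}{\Delta}\;\xrightarrow{d}\;\sqrt{1-\beta/2}\;\frac{\chi^2_{L_1}}{L_1}. \tag{9}$$

The proof is in Appendix C. Taking $B=\lceil\sqrt{L_1L}\rceil$ shows that (5) is asymptotically sharp at every level $\rho>1$ and for every delay $L_1=o(L_2)$.

The $F$ law of [1] has limit $\chi^2_{L_1}/L_1$, so (9) shows that the bias affects typical runs as well as expectations. Moreover, (8) does not involve $P$. Increasing $P$ makes $\mu\operatorname{Tr}\mathbf R$ and the misadjustment arbitrarily small, while the bias stays the same.

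## IV. Limits on the accuracy of delay and extrapolate

One might try to remove the bias by replacing $\hat\Delta$ with a different function of the delay taps. The next result rules this out.

**Theorem 3.** *Fix $L_1$ and $r>1$. For every large $L$, there are a learning rate $\mu$ and two unit-variance sources in $\mathcal W$, one of them memoryless, with the following properties in the block model. Both satisfy (2) with $\beta=2-2/r^2$, and both have $K_0\ge\dots\ge K_{L-1}$. As $L\to\infty$:*

*i) the two steady-state laws of $\mathbf w_{t,1}$ have total variation distance tending to zero, and $\hat\rho\to r$ for both;*

*ii) $\Delta/\Delta_0$ tends in probability to $r$ for the memoryless source and to $r^2$ for the other.*

*Therefore, for every $1\le\gamma<\sqrt r$ and every estimator $\tilde\Delta$ computed from $\mathbf w_{t,1}$, $\mathbf R$, $\mu$ and $\sigma_z$,*

$$\liminf_{L\to\infty}\ \max_{\text{two sources}}\ \Pr\big(\tilde\Delta/\Delta\notin[\gamma^{-1},\gamma]\big)\ge\frac12. \tag{10}$$

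The proof is in Appendix D. At the level of means, the factor $\sqrt r$ is optimal for sources with nonincreasing $K_d$. Indeed, (6) shows that $\hat\rho^{\,3/2}$ is always within a factor $\sqrt{\hat\rho}$ of $\rho$.

Theorem 3 concerns the current delay taps and second-order information about the input. An estimator that also knows $\mathbf K$ can correct the mean using Theorem 1.

Without (4), even the square-root guarantee fails. The two extremes allowed by Lemma 1 can be approached simultaneously.

**Theorem 4.** *Fix $\beta\in(0,2)$, $\mu>0$ and $L_1\le L_2$, and put $\theta=L_1/L$. There is a zero-mean stationary ergodic source, satisfying (2) and $\mathbf R\succ0$, such that in both the block model and the sequence model,*

$$\hat\rho\le1+2v\,\theta^{1/3},\qquad \rho\ge v-6v^2\theta^{1/3}. \tag{11}$$

Thus, over the sources covered by Lemma 1, the infimum of $\mathrm E\hat\Delta/\mathrm E\Delta$ tends to exactly $1-\beta/2$ as $\theta\to0$, in either model.

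The source, constructed in Appendix E, is a faint low-frequency hum interrupted by clicks. The clicks raise the error of all taps. The hum removes the excess only in a subspace of dimension $o(L)$, but that subspace almost contains the coordinate vectors of the delay taps.

## V. Explicit examples

### A. The fastest learning rate

Take $r=2$ in Theorem 3. The construction uses $\mu\approx1/L$, which by [1] is the fastest learning rate for the memoryless $\pm1$ source. That source has $\Delta\approx2\Delta_0$. The on-off source has the same covariance matrix and asymptotically the same law of the delay taps, but $\Delta\approx4\Delta_0$.

### B. Bursts of two samples

Take $B=2$ and $\mu a^2=1$. This is the boundary case $\beta=2$, but Theorem 1 still applies. Here $K_0=1/2$ and $K_{\pm1}=1/4$, so $\lambda_{\max}(\mathbf K)<1$ and

$$u_i=2(i+1)(L-i).$$

For the sizes $L_1=10$ and $L_2=20$ used in [1], we get $\hat\rho/\rho=264/364\approx0.73$. For $L_1=10$ and $L=1000$, the ratio is about $0.032$.

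## VI. Conclusion

The steady-state guarantees for memoryless sources and for Gaussian sources do not extend to all stationary sources. For white sources satisfying (4), the block model retains the bound $\hat\rho\ge\sqrt\rho$, and no delay that is a vanishing fraction of the filter length improves it. For general bounded sources and such delays, the estimate can miss the entire excess, including on a tapped delay line. We leave open whether a square-root law holds for white sources in the sequence model.

## Appendix A: Proof of Lemma 1

Let $\Pi_0=I$, $\Pi_k=\mathbf A_{t-1}\cdots\mathbf A_{t-k}$ and $\mathbf g_k=\Pi_{k-1}\mathbf x_{t-k}$. The usual LMS energy identity reads

$$\Pi_{k-1}\Pi_{k-1}^T-\Pi_k\Pi_k^T=\mu(2-\mu\|\mathbf x_{t-k}\|^2)\,\mathbf g_k\mathbf g_k^T.$$

Summed over $k\ge1$, the left side telescopes to $I$. The factor $2-\mu\|\mathbf x_{t-k}\|^2$ lies in $[2-\beta,2]$. Hence

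$$\mathbf V_t:=2\mu\sum_{k\ge1}\mathbf g_k\mathbf g_k^T \tag{A.1}$$

satisfies (3), and it equals $vI$ when the factor is always $2-\beta$.

Start (1) from a fixed vector at time $t-k$. Since $\|\Pi_k\|\le1$ and $\Pi_k\to0$, the error at time $t$ converges in mean square to $\mu\sum_{k\geq1}\mathbf g_kz_{t-k}$. This sum has the stated conditional law.

Finally, in the block model,

$$\mathrm E\|\Pi_k^T\mathbf y\|^2\le\big(1-\mu(2-\beta)\lambda_{\min}(\mathbf R)\big)^k\|\mathbf y\|^2.$$

The right side is summable if $\mathbf R\succ0$, so $\Pi_k\to0$ almost surely. □

## Appendix B: Proofs of Theorem 1 and Corollary 1

Let $\mathbf d_t$ be the diagonal of $\mathrm E[\mathbf e_t\mathbf e_t^T]$. Square one coordinate of (1) and take expectations. The variables $\mathbf e_t$, $\mathbf x_t$ and $z_t$ are independent, and (4) removes all off-diagonal terms. Therefore

$$\mathbf d_{t+1}=\mathbf M\mathbf d_t+\mu^2\sigma_x^2\sigma_z^2\mathbf 1,\qquad \mathbf M=I-2\mu\sigma_x^2(I-\mathbf K).$$

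The symmetric matrix $\mathbf M$ has nonnegative entries, its diagonal entries being $\mathrm E(1-\mu x_0^2)^2$. By the Perron–Frobenius theorem, its spectral radius is its largest eigenvalue.

If $\lambda_{\max}(\mathbf K)<1$, this radius is below one, and $\mathbf d_t\to\frac12\mu\sigma_z^2(I-\mathbf K)^{-1}\mathbf 1$. Otherwise, the inner product of $\mathbf d_t$ with a nonnegative leading eigenvector grows at least linearly. Inequality (5) is Lemma 2(a) of Appendix F.

For (6), set $K_d=0$ for $|d|\ge L$. Then $K$ is a nonnegative combination of indicators of intervals centered at zero. Convolving one such indicator with the indicator of an interval centered at $(L-1)/2$ gives a symmetric trapezoid. Hence $\mathbf K$ preserves the cone of nonnegative vectors that are symmetric about $(L-1)/2$ and nonincreasing away from it.

It follows that $\mathbf u=\sum_{n\ge0}\mathbf K^n\mathbf 1$ lies in this cone. Its last $L_2$ entries consist of a mirror image of the first $L_1$ entries, together with central entries that are at least as large. Thus $\rho\ge\hat\rho$. □

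For the corollary, write $\mathbf K=\mathbf K'+\frac12\mu\sigma_x^2\mathbf 1\mathbf 1^T$. Then

$$(I-\mathbf K')\mathbf u=\big(1+\tfrac12\mu\sigma_x^2\mathbf 1^T\mathbf u\big)\mathbf 1.$$

So $\hat\rho/\rho=\hat\rho'/\rho'$, where primes denote the averages of $(I-\mathbf K')^{-1}\mathbf 1$. Lemma 2 gives

$$\hat\rho'/\rho'\ge(\rho')^{-1/2}\ge\sqrt{1-q},$$

and Lemma 2(b) gives the upper bound in (7). □

## Appendix C: Proof of Theorem 2

*Means.* The source has $\sigma_x^2=a^2B/P$. For $|d|<L$, it has $\mathrm E[x_0^2x_d^2]=a^4(B-|d|)_+/P$. Thus $\mathbf K$ is generated by the kernel

$$K_d=\frac{\beta}{2B}\left(1-\frac{|d|}B\right)_+.$$

In the notation of Lemma 2(b), this kernel has $q=\beta/2$, $\eta\le L_1/B$ and $\tau\le B/L$. This proves (8), and the limits of $\hat\rho$ and $\rho$ follow from (8) and (5).

Now fix $L_1$. By Lemma 2(b), each $u_i$ with $i<L_1$ is at most $\sqrt v+o(1)$. Their average tends to $\sqrt v$, so each of them does.

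*Concentration.* Flipping one coordinate in all input vectors preserves their joint law. Hence $\bar{\mathbf V}:=\mathrm E\mathbf V_t=\operatorname{diag}(\mathbf u)$.

Fix a unit vector $\mathbf y_0$, and put

$$\mathbf y_k=\mathbf A_{t-k}\mathbf y_{k-1},\qquad \xi_k=\mathbf x_{t-k}^T\mathbf y_{k-1},\qquad \xi'_k=\mathbf x_{t-k}^T\bar{\mathbf V}\mathbf y_{k-1}.$$

By (A.1), $\mathbf y_0^T\mathbf V_t\mathbf y_0=2\mu\sum_k\xi_k^2$. Its conditional expectation given $\mathbf x_{t-1},\dots,\mathbf x_{t-k}$ is the bounded martingale

$$Z_k=2\mu\sum_{l\le k}\xi_l^2+\mathbf y_k^T\bar{\mathbf V}\mathbf y_k.$$

The increments are

$$Z_k-Z_{k-1}=2\mu\xi_k^2-2\mu\xi_k\xi'_k+\mu^2\xi_k^2\,\mathbf x_{t-k}^T\bar{\mathbf V}\mathbf x_{t-k}.$$

Since $\bar{\mathbf V}\preceq vI$ and $2+\beta v=2v$, their absolute values are at most $2\mu(v\xi_k^2+|\xi_k\xi'_k|)$.

Given the phase, the signs in an input vector are independent. So for any fixed $\mathbf y$,

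$$\mathrm E(\mathbf x^T\mathbf y)^4\le3\,\mathrm E\Big(\sum_ix_i^2y_i^2\Big)^2\le3a^2\sigma_x^2\|\mathbf y\|^4.$$

Applying this conditionally, with the Cauchy–Schwarz inequality and $\|\mathbf y_{k-1}\|\le1$, yields

$$\mathrm E(Z_k-Z_{k-1})^2\le48\mu^2v^2a^2\sigma_x^2\,\mathrm E\|\mathbf y_{k-1}\|^2.$$

Also, $2\mu\sigma_x^2\sum_k\mathrm E\|\mathbf y_{k-1}\|^2=\mathbf y_0^T\bar{\mathbf V}\mathbf y_0\le v$. Summing over $k$ gives

$$\operatorname{Var}(\mathbf y_0^T\mathbf V_t\mathbf y_0)\le24\mu a^2v^3=\frac{24\beta v^3}{B}. \tag{C.1}$$

*Limit laws.* By (C.1) and polarization, the leading $L_1\times L_1$ block of $\mathbf V_t$ tends to $\sqrt v\,I$ in probability. The total variation distance from the conditional Gaussian law of the normalized delay taps to $\mathcal N(0,\sqrt v\,I)$ therefore tends to zero in probability. This distance is bounded, and its expectation bounds the distance for the unconditional law.

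Given the inputs, $\Delta/\Delta_0$ has mean $L_2^{-1}\sum_{i\ge L_1}(\mathbf V_t)_{ii}$ and variance at most $2v^2/L_2$. This conditional mean has expectation $\rho$, and by (C.1) its variance is at most $24\beta v^3/B$. Hence $\Delta/\Delta_0\to v$ in probability, and (9) follows from Slutsky's theorem. □

## Appendix D: Proof of Theorem 3

Set $\beta=2-2/r^2$, so that $v=r^2$, and take

$$P=\lfloor(1+1/r)L\rfloor,\qquad B=\lceil\sqrt L\rceil,\qquad a^2=P/B,\qquad\mu=\beta/P.$$

For large $L$, these parameters define a unit-variance on-off source to which Theorem 2 applies.

The other source is i.i.d. uniform on $\{-1,1\}$. Its kernel $K_d$ is constant, and

$$\mu\|\mathbf x_t\|^2=\beta L/P\to2-2/r.$$

Lemma 1 gives $\mathbf V_t=r_LI$ with $r_L\to r$. Together with Theorem 2, this proves i) and ii).

Let $\mathcal E$ be the event $\tilde\Delta\le r^{3/2}\Delta_0$. By ii), up to events of vanishing probability, $\tilde\Delta/\Delta\in[\gamma^{-1},\gamma]$ implies $\mathcal E$ for the memoryless source. For the on-off source it implies the complement of $\mathcal E$. By i), the two success probabilities sum to at most $1+o(1)$, which proves (10). □

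## Appendix E: Proof of Theorem 4

*A subspace close to the delay taps.* Choose an odd integer $k=2p+1$ with

$$L\theta^{1/3}\le k\le3L\theta^{1/3}.$$

Let $\boldsymbol\delta_i$ be the coordinate vectors. Define the symmetric matrix $\mathbf J$ by

$$\mathbf f^T\mathbf J\mathbf f=\sum_{i=1}^{L-1}i(L-i)(f_i-f_{i-1})^2.$$

For $0\le l<L$, it maps the vector $(i^l)_i$ to $(l(l+1)i^l)_i$ plus a polynomial of lower degree. Its eigenvectors are therefore the discrete Chebyshev polynomials [11], with eigenvalues $l(l+1)$.

For $i<L_1$, the squared distance from $\boldsymbol\delta_i$ to the polynomials of degree below $k$ is thus at most

$$\frac{\mathbf J_{ii}}{k(k+1)}\le\frac{(2i+1)L}{k(k+1)}<2\theta^{1/3}.$$

For an integer $n>2p$, put $\omega=2\pi/n$ and define the hum

$$h_t=\sum_{l=0}^p\cos(l\omega t).$$

Its windows $\mathbf h_t$ span the space $\mathcal V$ of real trigonometric polynomials of degree at most $p$ in $\omega i$, sampled at $i=0,\dots,L-1$. In particular, $\dim\mathcal V\le k$.

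Let $g$ be a real polynomial of degree at most $2p$, and write $\mathrm j=\sqrt{-1}$. The vector with entries

$$\operatorname{Re}\left[e^{-\mathrm jp\omega i}\,g\!\left(\frac{e^{\mathrm j\omega i}-1}{\mathrm j\omega}\right)\right]$$

belongs to $\mathcal V$ and tends to $(g(i))_i$ as $n\to\infty$. We may therefore fix $n$ so that the orthogonal projection $\mathbf Q$ onto $\mathcal V^\perp$ satisfies

$$\mathbf Q_{ii}\le2\theta^{1/3}\quad(i<L_1),\qquad \operatorname{Tr}(I-\mathbf Q)\le k. \tag{E.1}$$

The matrix $\boldsymbol\Xi=\sum_{t=0}^{n-1}\mathbf h_t\mathbf h_t^T$ is positive definite on $\mathcal V$ and zero on $\mathcal V^\perp$.

*The source.* Let $a=\sqrt{\beta/\mu}$ and $M=\lceil\varepsilon^{-3}\rceil$. A frame consists of:

1. $N$ clicks, each a sample $a$ followed by $L-1$ zeros;
2. $M$ periods of $\varepsilon h_t$;
3. $L-1$ zeros.

Repeat the frame with alternating signs and choose a uniform phase. The resulting source is stationary and ergodic, with mean zero.

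Each click produces the $L$ windows $\pm a\boldsymbol\delta_i$. Each frame also has $2(L-1)$ windows that partly overlap the hum, and these have norm $O(\varepsilon)$. All other windows are $\pm\varepsilon\mathbf h_t$.

Thus $\mathbf R\succ0$, and (2) holds for small $\varepsilon$. In the sequence model, the matrices $\mathbf A_t$ of one click multiply to $(1-\beta)I$. Lemma 1 therefore applies in both models. Below, $N$ is fixed and $\varepsilon\to0$.

*Block model.* Put $\bar{\mathbf V}=\mathrm E\mathbf V_t$ and $\mathbf D=\bar{\mathbf V}-I$, so that $0\preceq\mathbf D\preceq(v-1)I$. Taking expectations in (3) gives

$$\mathbf R\mathbf D+\mathbf D\mathbf R=\mu\,\mathrm E[(\mathbf x^T\bar{\mathbf V}\mathbf x)\mathbf x\mathbf x^T].$$

After multiplication by the frame length, this becomes

$$\mathbf S\mathbf D+\mathbf D\mathbf S=\beta Na^2\operatorname{diag}(\bar{\mathbf V})+O(\varepsilon), \tag{E.2}$$

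where $\mathbf S=Na^2I+M\varepsilon^2\boldsymbol\Xi+O(\varepsilon^2)$.

Since $M\varepsilon^2\to\infty$, the trace of (E.2) shows that $\operatorname{Tr}(\boldsymbol\Xi\mathbf D)\to0$. Every limit point of $\mathbf D$ therefore satisfies

$$\mathbf D=\mathbf Q\mathbf D\mathbf Q\preceq(v-1)\mathbf Q. \tag{E.3}$$

Next, multiply (E.2) by $\mathbf Q$ on both sides, use $\mathbf Q\boldsymbol\Xi=0$, and take the trace. At a limit point,

$$\operatorname{Tr}\bar{\mathbf V}-L=\frac\beta2\sum_i\bar{\mathbf V}_{ii}\mathbf Q_{ii}\ge\frac\beta2\big(\operatorname{Tr}\bar{\mathbf V}-vk\big).$$

Equivalently,

$$\operatorname{Tr}(I+\mathbf D)\ge vL-v(v-1)k. \tag{E.4}$$

The delay taps contribute at most $vL_1$ to this trace, and $k/L_2\le6\theta^{1/3}$. So (E.1), (E.3) and (E.4) give, at every limit point,

$$\hat\rho\le1+2(v-1)\theta^{1/3},\qquad \rho\ge v-6v(v-1)\theta^{1/3}. \tag{E.5}$$

These bounds are strictly stronger than (11), so (11) holds for all small $\varepsilon$.

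*Sequence model.* On a click window, (3) is equivalent to

$$vI-\mathbf V_{t+1}=\mathbf A_t(vI-\mathbf V_t)\mathbf A_t.$$

After $N$ clicks, $\mathbf D_t=\mathbf V_t-I$ is thus within $v(1-\beta)^{2N}$ of $(v-1)I$ in operator norm.

During the hum, write (3) as

$$\mathbf D_{t+1}=\mathbf A_t\mathbf D_t\mathbf A_t+\mu^2\|\mathbf x_t\|^2\mathbf x_t\mathbf x_t^T.$$

The forcing terms total $O(M\varepsilon^4)=O(\varepsilon)$. The partly overlapping windows have $\mathbf A_t=I+O(\varepsilon^2)$. Every other hum update fixes $\mathcal V^\perp$ pointwise and preserves $\mathcal V$. Any $n$ consecutive such updates multiply to

$$I-\mu\varepsilon^2\boldsymbol\Xi+O(\varepsilon^4),$$

whose norm on $\mathcal V$ is at most $1-c\varepsilon^2$ for some $c>0$.

The product of the updates since the last click therefore tends to $\mathbf Q$, uniformly over times at least $\varepsilon^{-5/2}$ into the hum. These times make up a fraction $1-o(1)$ of the frame. Averaging over the phase gives

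$$\limsup_{\varepsilon\to0}\big\|\mathrm E\mathbf D_t-(v-1)\mathbf Q\big\|\le v(1-\beta)^{2N}.$$

The matrix $(v-1)\mathbf Q$ satisfies (E.3) and (E.4), and hence (E.5). Choosing $N$ large and then $\varepsilon$ small proves (11) in both models for the same source. □

## Appendix F: A Toeplitz inequality

**Lemma 2.** *Let $K_d=K_{-d}\ge0$, and suppose that $\mathbf K=(K_{i-j})_{0\le i,j<L}$ has $\lambda_{\max}(\mathbf K)<1$. Let $\hat\rho$ and $\rho$ be the averages of the first $L_1$ and the last $L_2$ entries of $\mathbf u=(I-\mathbf K)^{-1}\mathbf 1$, where $L_1\le L_2$.*

*(a) We have $\hat\rho\ge\sqrt\rho$.*

*(b) Suppose that $q=\sum_{d\in\mathbb Z}K_d<1$. Put $v=1/(1-q)$, $\eta=L_1\max_dK_d$ and $\tau=\sum_dK_d\min(|d|/L,1)$. Then*

$$u_i\le\sqrt v\,e^{v\eta}\quad(i<L_1),\qquad v(1-2v\tau)\le\rho\le v.$$

*Proof:* Let $\mathbf K_j$ be the $j\times j$ section of the kernel. For $j\le L$, the matrix

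$$\mathbf G_j=(I-\mathbf K_j)^{-1}=\sum_{n\ge0}\mathbf K_j^n$$

is entrywise at least $I$. Put $s_j=1/(\mathbf G_j)_{00}\in(0,1]$, and let $\mathbf f_j$ be $s_j$ times the first column of $\mathbf G_j$.

Let $F_j(\zeta)$ be the polynomial with coefficient vector $\mathbf f_j$. It has nonnegative coefficients and constant term one. Write $F_j^*(\zeta)=\zeta^{j-1}F_j(1/\zeta)$.

Multiplying $(\mathbf f_j,0)$ by $I-\mathbf K_{j+1}$ gives $s_j(1,0,\dots,0,-\kappa_j)$, where

$$\kappa_j=\frac1{s_j}\sum_{l<j}K_{j-l}(\mathbf f_j)_l\ge0.$$

Adding $\kappa_j$ times the reversed identity gives the Levinson recursion

$$\begin{pmatrix}F_{j+1}\\F_{j+1}^*\end{pmatrix}=\begin{pmatrix}1&\kappa_j\zeta\\\kappa_j&\zeta\end{pmatrix}\begin{pmatrix}F_j\\F_j^*\end{pmatrix},\qquad s_{j+1}=s_j(1-\kappa_j^2). \tag{F.1}$$

In particular, $\kappa_j<1$. Define $H_j=F_j(1)$ and $b_j=H_j/s_j$. Then

$$H_{j+1}=(1+\kappa_j)H_j,\qquad b_{j+1}=\frac{b_j}{1-\kappa_j}, \tag{F.2}$$

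so $b_jH_j$ is nondecreasing in $j$.

Block inversion gives $\mathbf G_j=(0\oplus\mathbf G_{j-1})+\mathbf f_j\mathbf f_j^T/s_j$. Multiplying by $\mathbf 1$ and iterating, we obtain

$$\sum_{i=0}^{L-1}u_i\zeta^i=\sum_{j=1}^Lb_j\zeta^{L-j}F_j(\zeta). \tag{F.3}$$

*Part (a).* Put $m=L_2+1$ and

$$Y=\frac1{L_1}\sum_{j=m}^Lb_jH_j.$$

We show that $\rho\le Y\le\hat\rho^{\,2}$.

The vector $\mathbf u$ is unchanged by reversal, so $\rho$ is also the average of its first $L_2$ entries. Only terms with $j>L_1$ in (F.3) contribute to these entries. Hence

$$\rho\le\frac1{L_2}\sum_{j=L_1+1}^Lb_jH_j\le Y,$$

where the last step uses $L_1\le L_2$ and the monotonicity of $b_jH_j$.

For $j\ge m$, let $\pi_j$ be the sum of the coefficients of $F_j$ of degree at most $j-m$. By (F.3),

$$\hat\rho=\frac1{L_1}\sum_{j=m}^Lb_j\pi_j.$$

Iterating (F.1) from index $m$ gives $F_j=\alpha_jF_m+\tilde\alpha_jF_m^*$. The polynomials $\alpha_j$ and $\tilde\alpha_j$ have nonnegative coefficients and degree at most $j-m$. Since $F_m$ has constant term one, $\pi_j\ge\alpha_j(1)$.

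At $\zeta=1$, the matrices in (F.1) have common eigenvectors $(1,\pm1)$, with eigenvalues $1\pm\kappa_j$. Using (F.2), we get

$$\alpha_j(1)=\frac12\left(\prod_{l=m}^{j-1}(1+\kappa_l)+\prod_{l=m}^{j-1}(1-\kappa_l)\right)=\frac12\left(\frac{H_j}{H_m}+\frac{b_m}{b_j}\right).$$

The inequality of arithmetic and geometric means now gives

$$\hat\rho\ge\frac12\left(\frac Y{H_m}+b_m\right)\ge\sqrt{\frac{Yb_m}{H_m}}=\sqrt{\frac Y{s_m}}\ge\sqrt Y.$$

*Part (b).* Since $q<1$, the quantities above are defined for every $j\ge1$, and all row sums of $\mathbf G_j$ are at most $v$. In particular, $u_i\le v$ for all $i$, so $\rho\le v$.

Evaluating (F.3) at $\zeta=1$ for a section of size $N$ gives $N^{-1}\sum_{j\le N}b_jH_j\le v$. This holds for all $N$, and the terms are nondecreasing. Therefore $b_jH_j\le v$ for every $j$.

Let $K_*=\max_dK_d$. For $n\ge1$, each entry of $\mathbf K_j^n$ is at most $K_*q^{n-1}$. So each entry of $\mathbf G_j-I$ is at most $vK_*$. It follows that

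$$b_j^2=\frac{b_jH_j}{s_j}\le v(1+vK_*),\qquad(\mathbf f_j)_l\le vK_*\quad(l\ge1).$$

For $i<L_1$, the coefficient of $\zeta^i$ in (F.3) thus satisfies

$$u_i\le\sqrt{v(1+vK_*)}\,(1+ivK_*)\le\sqrt v\,e^{v\eta}.$$

Finally, $\mathbf 1^T(I-\mathbf K)\mathbf 1=L(1-q+\tau)$. The Cauchy–Schwarz inequality gives

$$\mathbf 1^T\mathbf u\ge\frac L{1-q+\tau}\ge Lv(1-v\tau).$$

The first $L_1$ entries contribute at most $L_1v$, and $L\le2L_2$. Hence $\rho\ge v(1-2v\tau)$. □
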